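# When All Pairs Count: Nearly Tight Margin Bounds for Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of $n$ labelled examples contains about $n^2$ labelled pairs, yet the known worst-case bounds for pairwise learning are no better than those for $n/2$ independent pairs. We determine when this loss can be avoided in margin-based classification. Consider an arbitrary feature map from pairs to the unit ball of a Hilbert space. Suppose that a linear model of norm at most $B\ge10$ predicts, with hinge risk at most $R$, whether two examples share one of $k$ labels. We show that the minimax misclassification error, for the worst feature map, is
$$\min\Big\{1,\;R+B^2/n,\;\sqrt{k\,(R+B^2/n^2)}\Big\}$$
up to a factor $O(\log n)$, and we attain it in polynomial time. For two separable classes the sample complexity is therefore linear in $B$. In contrast, for some feature maps every linear estimator, including regularized pairwise learning, needs order $B^2$ examples. We also find the exponent of $B$ in the separable case for every fixed $\pm1$-valued relation on tuples from a finite label set. Among non-constant relations on pairs, the exponent is below two exactly for equivalence relations and their complements.

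## 1 Introduction

In pairwise learning we observe independent examples $(x_i,y_i)$ and wish to predict a relation $\tau(y,\tilde y)$ between the labels of two new inputs. Metric learning asks whether the labels agree, and ranking asks which one is larger. Lei *et al.* [2018] placed these tasks in one framework, in which a model $h_{\mathbf w}(x,\tilde x)=\langle\mathbf w,\phi(x,\tilde x)\rangle$ with an arbitrary bounded feature map $\phi$ is fitted to all training pairs with a norm penalty. Their analysis needs no capacity assumption, and the sample size it requires grows as the square of the norm $B$ of the target model. This is also the behaviour of a linear model trained on independent examples.

This theory leaves three questions open. First, its proofs reduce the $n(n-1)$ training pairs to $n/2$ independent ones. Are the other pairs really worthless in the worst case? Second, the bounds are the same for all relations. Are metric learning and ranking equally hard? Third, is regularized risk minimization the right algorithm?

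In this paper we show that the answer to each question is no. We normalize $\|\phi\|\le1$, and all lower bounds are for a worst-case feature map and for $B$ larger than a constant.

- For the same-class relation on $k$ labels, we determine the minimax misclassification error up to a factor $O(\log n)$, jointly in $n$, $k$, $B$ and the hinge risk of the target. For two separable classes a polynomial-time algorithm has error $O((B+\log n)/n)$, in place of $O(B^2/n)$.
- No estimator that predicts from $\phi(x,\tilde x)$ alone can guarantee this improvement, whatever loss and regularizer it uses.
- For two classes with noisy labels, if the Bayes rule is a linear model of norm at most $B$, the minimax excess hinge risk has order $\min\{1,\sqrt{B/n}\}$. The bound of Lei *et al.* [2018] in this case is $O(B/\sqrt n)$.
- For every fixed non-constant $\pm1$-valued relation on $m$-tuples from a finite label set, the separable rate is $\min\{1,B^{2/d}/n\}$, up to constants and an additive $O(\log n/n)$. The integer $d$ is defined through threshold degrees. It equals two for the same-class relation and one for ranking.

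The main idea is that a failed attempt at classification produces a good feature. Fix an input $x$ and run a perceptron with the features $\phi(\cdot,x)$. If it makes fewer than $T$ mistakes, we have a good classifier. Otherwise its first $T$ mistakes add up to a feature vector for $x$ whose margin is larger by a factor $\sqrt T$. A second perceptron on these vectors makes at most $B^2/T$ mistakes, and $T\approx B$ balances the two cases.

## 2 Related Work

We group earlier work by approach.

Generalization bounds for pairwise learning have been derived from U-processes [Clémençon *et al.*, 2008; Cao *et al.*, 2016; Lei *et al.*, 2018] and from stability [Agarwal and Niyogi, 2009; Jin *et al.*, 2009]. Sharper stability arguments later gave improved high-probability bounds and optimistic bounds under low noise [Lei *et al.*, 2020; Lei *et al.*, 2021]. Verma and Branson [2015] gave dimension-based and norm-based sample complexities for Mahalanobis metrics. Clémençon *et al.* [2016] showed that $O(n)$ sampled pairs preserve the usual uniform rate. As far as we know, without capacity assumptions all earlier guarantees for general pair features need a sample size at least quadratic in $B$.

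A second approach relates similarity prediction to classification. Gentile *et al.* [2013] compared the mistake bounds of the two tasks, and Herbster *et al.* [2015] compared their VC dimensions. They start from a given class of classifiers, whereas we are given only features of pairs. Balcan *et al.* [2008], Guo and Ying [2014] and Bao *et al.* [2022] build classifiers from good similarity functions or from pairwise supervision. Our predictors share with [Balcan *et al.*, 2008] the idea of comparing a test input with training inputs.

A third approach studies learning from tuples. Alon *et al.* [2024] and Arvanitakis *et al.* [2026] obtained tight bounds for contrastive learning from independently drawn triplets. Coregliano and Malliaris [2024] characterized learnability when all tuples of a sample are labelled. Our concern is the exact dependence on the margin.

We use the perceptron bound [Novikoff, 1962], voting over iterates [Freund and Schapire, 1999] and online-to-batch conversion [Littlestone, 1989]. The potential in Section 6.2 is in the spirit of the relaxations of Rakhlin *et al.* [2012]. Threshold degree goes back to Minsky and Papert [1969], and its relevance to margins is familiar from the pattern matrix method [Sherstov, 2011].

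## 3 Problem Setup and Main Results

### 3.1 Pairwise Learning with Margins

Let $\rho$ be a probability measure on $\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite. Let $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^n$, $n\ge3$, be drawn independently from $\rho$, and write $\mathbb N_n=\{1,\dots,n\}$. We are given a relation $\tau:\mathcal Y\times\mathcal Y\to\{\pm1\}$ and a measurable map $\phi:\mathcal X\times\mathcal X\to\mathcal W$ into a separable Hilbert space, with $\|\phi\|\le1$. Our algorithms use $\phi$ only through inner products between its values, each of which counts as one operation.

For $h:\mathcal X\times\mathcal X\to\mathbb R$ and independent $z,\tilde z\sim\rho$, the misclassification error and the hinge risk are
$$\operatorname{err}(h)=\Pr\{\tau(y,\tilde y)h(x,\tilde x)\le0\},\qquad \mathcal E(h)=\mathbb E\,(1-\tau(y,\tilde y)h(x,\tilde x))_+ .$$
We write $h_{\mathbf w}=\langle\mathbf w,\phi\rangle$ and $\mathcal E(\mathbf w)=\mathcal E(h_{\mathbf w})$. Let $\mathcal E_{\mathbf z}(\mathbf w)$ be the average hinge loss of $h_{\mathbf w}$ over the pairs $(z_i,z_j)$, $i\ne j$. Regularized pairwise learning returns
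$$\mathbf w_{\mathbf z,\lambda}=\arg\min_{\mathbf w\in\mathcal W}\ \mathcal E_{\mathbf z}(\mathbf w)+\lambda\|\mathbf w\|^2. \tag{1}$$

We call $\rho$ *$(B,R)$-admissible* if some $\mathbf w$ satisfies $\|\mathbf w\|\le B$ and $\mathcal E(\mathbf w)\le R$. The case $R=0$ is separability with margin $1/B$. The benchmark for such distributions is
$$\mathbb E\operatorname{err}(h_{\mathbf z})=O(R+B^2/n), \tag{2}$$
which the voted perceptron attains from $\lfloor n/2\rfloor$ disjoint pairs. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

**Example 1** (Similarity and metric learning). The *same-class relation* on $\mathcal Y=\mathbb N_k$ equals $1$ if $y=\tilde y$ and $-1$ otherwise. In Mahalanobis metric learning, $\mathcal X$ is a Euclidean unit ball and $h_{\mathbf M}(x,\tilde x)=1-(x-\tilde x)^\top\mathbf M(x-\tilde x)$ with $\mathbf M$ positive semi-definite. This is $h_{\mathbf w}$ for
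$$\phi(x,\tilde x)=\tfrac1{\sqrt{17}}\big(1,-(x-\tilde x)(x-\tilde x)^\top\big),\qquad \mathbf w=\sqrt{17}\,(1,\mathbf M).$$

**Example 2** (Ranking). Here $\mathcal Y$ is ordered, and $\tau(y,\tilde y)$ equals $1$ if $y>\tilde y$ and $-1$ otherwise.

### 3.2 Main Results

With $n^2$ *independent* pairs, the bound (2) would become $R+B^2/n^2$. Our main theorem shows that this quantity controls the squared error achievable from only $n$ examples.

**Theorem 1** (Main theorem). *Let $\tau$ be the same-class relation on $k\ge2$ labels and let $0<\delta<1$. There is an estimator $h_{\mathbf z}$, which can be trained and evaluated in time polynomial in $n$, with the following property. For every $\phi$ and $\rho$, with probability at least $1-\delta$, all $\mathbf w\in\mathcal W$ satisfy*
$$\operatorname{err}(h_{\mathbf z})\le C\sqrt{k\Big(\mathcal E_{\mathbf z}(\mathbf w)+\frac{\|\mathbf w\|^2}{n^2}\Big)}+\frac{Ck\log(n/\delta)}{n}. \tag{3}$$
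*Moreover, if $\delta=1/n$ and $\rho$ is $(B,R)$-admissible, then*
$$\mathbb E\operatorname{err}(h_{\mathbf z})\le C\min\Big\{R+\frac{B^2+\log n}{n},\ \sqrt{k\Big(R+\frac{B^2}{n^2}\Big)}+\frac{k\log n}n\Big\}. \tag{4}$$
*The estimator does not need to know $B$ or $R$.*

For $B\ge1$ and $0\le R\le1$, define
$$\Delta=\min\Big\{1,\ R+\frac{B^2}n,\ \sqrt{k\Big(R+\frac{B^2}{n^2}\Big)}\Big\}.$$
Then (4) gives $\mathbb E\operatorname{err}(h_{\mathbf z})\le C\Delta\log n$. Indeed, if $k\le B^2$ then $k\le B\sqrt k$, and if $k>B^2$ then $R+B^2/n\le\sqrt{kR}+B\sqrt k/n$. When $B\ge\sqrt k\log n$, it gives $\mathbb E\operatorname{err}(h_{\mathbf z})\le C\Delta$.

The next theorem shows that $\Delta$ is the right rate and that (1) cannot guarantee it. All our lower bounds allow randomized estimators that know $\phi$, $B$ and $R$.

**Theorem 2.** *Let $\tau$ be the same-class relation on $k\ge2$ labels, and let $B\ge10$ and $0\le R\le1$.*

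*(a) Let $\phi$ be the feature map of Example 1 in dimension at least $\lfloor B^2/100\rfloor$. Every estimator has $\mathbb E\operatorname{err}(h_{\mathbf z})\ge c\Delta$ for some $(B,R)$-admissible $\rho$.*

*(b) Let $k=2$. There is a feature map for which every estimator of the form $h_{\mathbf z}(x,\tilde x)=H_{\mathbf z}(\phi(x,\tilde x))$, with $H_{\mathbf z}:\mathcal W\to\mathbb R$ arbitrary, has $\mathbb E\operatorname{err}(h_{\mathbf z})\ge c\min\{1,B^2/n\}$ for some $(B,0)$-admissible $\rho$.*

**Remark 1.** Part (b) covers every linear estimator, for any loss, regularizer and choice of $\lambda$. When $B\ll n\le B^2$, all of them have constant worst-case error, while the error in Theorem 1 tends to zero. Our estimator escapes the lower bound because it evaluates $\phi(x_i,x)$ between training inputs and each test input.

Theorem 1 is useful when the hinge risk is small. For two classes we also obtain an excess risk bound that allows arbitrary label noise. Write $(f\otimes f)(x,\tilde x)=f(x)f(\tilde x)$. For $\mathcal Y=\{\pm1\}$ and $\tau(y,\tilde y)=y\tilde y$, the Bayes rule $h_\rho=f_\rho\otimes f_\rho$, where $f_\rho(x)=\operatorname{sign}\mathbb E[y|x]$, minimizes $\mathcal E$ over all measurable functions.

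**Theorem 3.** *Let $\mathcal Y=\{\pm1\}$, $\tau(y,\tilde y)=y\tilde y$ and $B\ge2$. There is a polynomial-time estimator, which takes $B$ as input, such that for all $\phi$ and $\rho$, all measurable $f:\mathcal X\to[-1,1]$ and all $\|\mathbf w\|\le B$,*
$$\mathbb E\,\mathcal E(h_{\mathbf z})\le\mathcal E(f\otimes f)+5\sqrt{B/n}+2\sqrt{\mathbb E|h_{\mathbf w}-f\otimes f|}. \tag{5}$$
*In particular, if $h_\rho=h_{\mathbf w}$ almost surely for some $\|\mathbf w\|\le B$, then $\mathbb E\,\mathcal E(h_{\mathbf z})-\mathcal E(h_\rho)\le5\sqrt{B/n}$. For some $\phi$, every estimator has expected excess risk at least $c\min\{1,\sqrt{B/n}\}$ on some such distribution.*

We finally ask which relations allow an improvement. The answer is clearest for relations $\tau:\mathcal Y^m\to\{\pm1\}$ of any arity $m\ge2$, with $\phi:\mathcal X^m\to\mathcal W$ and $\|\phi\|\le1$. Error, hinge risk and admissibility are defined as before, using $m$ independent examples. The *threshold degree* of $g:\{\pm1\}^r\to\{\pm1\}$ is the least degree of a real polynomial $q$ with $gq>0$ on $\{\pm1\}^r$.

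**Definition 1** (Degree of a relation). Let $a\ne b$ belong to $A\subseteq\mathcal Y$. An *$(A,a,b)$-box* is a product $P=P_1\times\dots\times P_m$ in which each $P_j$ is either $\{a,b\}$ (a free slot) or a singleton in $A$ (a fixed slot). Coding $a$ as $1$ and $b$ as $-1$, the restriction $\tau_P$ is a Boolean function of the free slots. Let $d_A(a,b)$ be the largest threshold degree of $\tau_P$ over these boxes. For non-constant $\tau$, set
$$d(\tau)=\min\{d_A(a,b):\ A\subseteq\mathcal Y,\ a\neq b\in A,\ d_A(a,b)\ge1\}.$$

**Theorem 4.** *Let $\mathcal Y$ be finite, let $\tau:\mathcal Y^m\to\{\pm1\}$ be non-constant, and let $d=d(\tau)$ and $n\ge m$. There are constants $c_\tau,C_\tau>0$, depending only on $\tau$, such that the following hold.*

*(a) An estimator running in time $C_\tau n^{O(m)}$, which knows neither $B$ nor $R$, satisfies for every $\phi$ and every $(B,R)$-admissible $\rho$*
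$$\mathbb E\operatorname{err}(h_{\mathbf z})\le C_\tau\Big(R^{1/m}+\frac{B^{2/d}+\log n}{n}\Big).$$

*(b) For every $B\ge C_\tau$ there is a $\phi$ for which every estimator has $\mathbb E\operatorname{err}(h_{\mathbf z})\ge c_\tau\min\{1,B^{2/d}/n\}$ for some $(B,0)$-admissible $\rho$.*

**Remark 2.** These results improve the dependence on the complexity of the target, and we do not claim a better exponent of $n$ for a fixed target. For instance, suppose that $\inf_{\mathbf w}[\mathcal E(\mathbf w)+\lambda\|\mathbf w\|^2]\le c_\alpha\lambda^\alpha$ for all $\lambda>0$. This is the noise-free case of the approximation assumption in [Lei *et al.*, 2018]. Then (2) gives $O(c_\alpha n^{-\alpha})$, while (4) with $\lambda=n^{-2}$ gives $O(\sqrt{kc_\alpha}\,n^{-\alpha}+k\log n/n)$. We also do not claim that the term $R^{1/m}$ in Theorem 4 is optimal.

## 4 Applications

We now return to the two examples. Table 1 summarizes the rates.

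| | Two classes, separable | $k$ classes, separable | Two noisy classes, $h_\rho=h_{\mathbf w}$ | Ranking, separable | Triplets, separable |
|---|---|---|---|---|---|
| This paper | $B/n$ | $\min\{B^2,B\sqrt k\}/n$ | $\sqrt{B/n}$ | $B^2/n$ | $B/n$ |
| Earlier upper bound | $B^2/n$ | $B^2/n$ | $B/\sqrt n$ | $B^2/n$ | $B^2/n$ |

Table 1: Worst-case rates for models of norm at most $B$, omitting constants, additive logarithmic terms and truncation at one. Each entry of the first row has a matching lower bound. The noisy column refers to excess hinge risk, and its earlier bound follows from Theorem 2 of [Lei *et al.*, 2018]. The last two columns are for a fixed finite label set.

### 4.1 Distance Metric Learning

**Corollary 5.** *Let $B\ge10$ and $0\le R\le1$. Consider $k$-class distributions on a Euclidean unit ball for which some positive semi-definite $\mathbf M$ has $\|\mathbf M\|_F\le B$ and $\mathcal E(h_{\mathbf M})\le R$. In every dimension, the minimax misclassification error is at most $C\Delta\log n$, and at most $C\Delta$ if $B\ge\sqrt k\log n$. In dimension at least $B^2/100$, it is at least $c\Delta$.*

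*Proof.* In Example 1 we have $\|\mathbf w\|^2=17(1+\|\mathbf M\|_F^2)\le18B^2$, so Theorem 1 gives the upper bounds. The proof of Theorem 2(a) uses only models $h_{\mathbf M}$ with $\mathbf M$ positive semi-definite and $\|\mathbf M\|_F\le B$. □

**Remark 3** (Comparison with the state of the art). The Frobenius-norm guarantees in [Cao *et al.*, 2016; Verma and Branson, 2015; Lei *et al.*, 2018] need order $B^2$ examples and do not involve $k$. For separable data, Corollary 5 shows that order $B^2$ is necessary when $k\ge B^2$, while about $B\sqrt k$ examples suffice for fewer classes. Those works return a matrix, whereas our predictor is in general not of the form $h_{\mathbf M}$.

### 4.2 Ranking and Other Relations

**Corollary 6.** *Let $\tau:\mathcal Y\times\mathcal Y\to\{\pm1\}$ be non-constant, with $\mathcal Y$ finite. If $\{\tau=1\}$ or $\{\tau=-1\}$ is an equivalence relation, then $d(\tau)=2$. Otherwise $d(\tau)=1$, and for large $B$ the separable rate $\min\{1,B^2/n\}$ is optimal up to a constant depending on $\tau$.*

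*Proof.* The only Boolean functions of at most two variables with threshold degree two are $\pm t_1t_2$. For an equivalence relation or its complement, $d_A(a,b)=0$ if $a$ and $b$ are equivalent, and otherwise the box $\{a,b\}^2$ gives $\pm t_1t_2$. Hence $d(\tau)=2$.

Conversely, let $d(\tau)=2$. Write $a\sim b$ if $a$ and $b$ have the same row and the same column in $\tau$. This is an equivalence relation, and $a\sim b$ implies $\tau(a,a)=\tau(b,b)=\tau(a,b)$. If $a\not\sim b$, then $d_{\mathcal Y}(a,b)=2$, which forces $\tau(a,a)=\tau(b,b)=-\tau(a,b)$. So $\tau$ is constant on the diagonal and takes this value exactly when $a\sim b$. The last claim follows from (2) and Theorem 4(b). □

**Remark 4** (Comparison with the state of the art). The ranking relation is not symmetric, so it has degree one. The quadratic dependence on $B$ in the unified theory is thus unavoidable for ranking, although it is avoidable for similarity learning.

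Higher arity gives further examples. Consider the triplet relation "$y_1=y_2\ne y_3$". On $\{a,b\}^3$ it is the sign of $t_1t_2-t_1t_3-1$. It is even and non-constant, so it is not the sign of an affine function. Hence $d(\tau)=2$. The relation "$y_1=y_2$ if and only if $y_3=y_4$" restricts to the parity of four bits, which has threshold degree four. Its separable rate is therefore $\sqrt B/n$, up to the logarithmic term. A reduction to independent tuples gives $B^2/n$ in both cases.

## 5 Proof of the Main Theorem

We begin with two standard lemmas.

**Lemma 7.** *Let $X_1,\dots,X_s\in[0,1]$ be adapted to a filtration, and let $\mu_i$ be the conditional mean of $X_i$ given the past. For $\Lambda>0$, each of the inequalities*
$$\sum_i\mu_i\le2\sum_iX_i+2\Lambda,\qquad \sum_iX_i\le2\sum_i\mu_i+\Lambda$$
*fails with probability at most $e^{-\Lambda}$.*

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum_i(\mu_i/2-X_i)$ and $\exp\sum_i(X_i-2\mu_i)$ have mean at most one. Apply Markov's inequality. □

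Let $S$ be a block of $s$ examples, let $a\neq b$ be labels, and let $g$ map inputs to a Hilbert space. We identify blocks with their index sets. Put $\chi(a)=1$, $\chi(b)=-1$, and $\chi=0$ on other labels. The *$(a,b)$-run on $S$ with features $g$* starts from $v=0$ and visits the examples in order. Round $i$ is a *mistake* if $\chi(y_i)\ne0$ and $\chi(y_i)\langle v,g(x_i)\rangle\le0$, and in that case $\chi(y_i)g(x_i)$ is added to $v$.

The *vote* of the run is the classifier $f$ with $f(x)=1$ if $\langle v,g(x)\rangle>0$ at the start of at least half of the $s$ rounds, and $f(x)=-1$ otherwise. Its error is $e_{ab}(f)=\Pr\{\chi(y)f(x)=-1\}$. The run is *$T$-short* if it makes fewer than $T$ mistakes, and *$T$-long* otherwise.

**Lemma 8.** *(a) If the run is $T$-long and $I$ is the set of its first $T$ mistakes, then $\|\sum_{i\in I}\chi(y_i)g(x_i)\|^2\le T\sup_x\|g(x)\|^2$.*

*(b) If $g$ is independent of $S$ and $M$ is the number of mistakes, then $e_{ab}(f)\le4(M+\Lambda)/s$ with probability at least $1-e^{-\Lambda}$.*

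*Proof.* A mistake increases $\|v\|^2$ by at most $\|g(x_i)\|^2$, which gives (a). If the vote errs on an example, at least half of the iterates would make a mistake on it. Hence $e_{ab}(f)\le\frac2s\sum_i\mu_i$, where $\mu_i$ is the conditional probability of a mistake in round $i$. Lemma 7 gives (b). □

The algorithm separates every two labels $a,b$. Confusing them affects a fraction of pairs proportional to the total mass of the two classes, so we make the mistake budget for $\{a,b\}$ proportional to this mass. All label pairs share one outer perceptron. These two choices produce the factor $\sqrt k$.

*Proof of Theorem 1.* Let $s=\lfloor n/3\rfloor$ and $\Lambda=\log(n^3/\delta)$. We construct several predictors, each with a computable bound on its error that we call its *certificate*. The estimator returns the predictor with the smallest certificate.

The first predictor $h_0$ is the vote of the run on $\lfloor n/2\rfloor$ disjoint pairs, with labels $\tau$ and features $\phi$. If this run makes $M_0$ mistakes, its certificate from Lemma 8(b) is $4(M_0+\Lambda)/\lfloor n/2\rfloor$. If $k\Lambda>s$, we return $h_0$. In this case (3) and the second bound in (4) are trivial for large $C$, and the first bound in (4) is proved in Step 5.

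Otherwise, take disjoint blocks $S_1,S_2,S_3$ of size $s$. We construct a predictor $h_T$ for each $T\in\mathbb N_n$, and the proof has five steps.

**Step 1.** We first define the inner runs. Let $\pi_a=\Pr\{y=a\}$, let $n_a$ be the number of occurrences of $a$ in $S_1$, and set
$$p_a=\frac{2n_a+2\Lambda}{s},\qquad p_{ab}=p_a+p_b,\qquad T_{ab}=\lceil Tp_{ab}\rceil.$$
By Lemma 7 we may assume $\pi_a\le p_a$ for all $a$. The failure probabilities are added up in Step 5. Since $\sum_ap_a\le4$, we have
$$p_{ab}\le4,\qquad\sum_{a<b}p_{ab}\le4k,\qquad\sum_{a<b}p_{ab}^2\le16k. \tag{6}$$

For $x\in\mathcal X$ and $a<b$, the *inner run for $\{a,b\}$ at $x$* is the $(a,b)$-run on $S_1$ with features $\phi(\cdot,x)$. If it is $T_{ab}$-long, let $I$ be the set of its first $T_{ab}$ mistakes. Otherwise let $I=\emptyset$. Define $\Psi_{ab}(x)=\sum_{i\in I}\chi(y_i)\phi(x_i,x)$ and $\Psi_{ba}=-\Psi_{ab}$. For $y_i\in\{a,b\}$ we have $\chi(y_i)=\tau(y_i,a)=-\tau(y_i,b)$. Together with Lemma 8(a), this gives, for either order of $a$ and $b$,
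$$\Psi_{ab}(x)=\sum_{i\in I}\tau(y_i,a)\phi(x_i,x),\qquad\|\Psi_{ab}(x)\|^2\le|I|. \tag{7}$$

**Step 2.** We now run the outer perceptron. Initially $u=0$ and all label pairs are *open*. We visit $j\in S_2$ in order. Using the current $u$ and the currently open pairs, define for $z=(x,y)$
$$\omega_j(z)=\max\{p_{yb}:\ b\ne y,\ \{y,b\}\text{ is open},\ \langle u,\Psi_{yb}(x)\rangle\le0\},$$
with $\max\emptyset=0$. If $\omega_j(z_j)>0$, choose a maximizing $b$ and look at the inner run for $\{y_j,b\}$ at $x_j$.

- If it is $T_{y_jb}$-short, *close* the pair $\{y_j,b\}$ and store the vote of this run.
- If it is $T_{y_jb}$-long, add $\Psi_{y_jb}(x_j)$ to $u$.

Let $\Omega_T=\sum_{j\in S_2}\omega_j(z_j)$, and let $M$ be the sum of $T_{y_jb}$ over the updates of $u$. Each update has nonpositive inner product with the current $u$, so (7) shows that the final vector satisfies $\|u\|^2\le M$.

By (7), the final $u$ is also a sum of $M$ terms $\tau(y_i,y_j)\phi(x_i,x_j)$. Their index pairs $(i,j)$ are distinct, because each $j$ causes at most one update. Using $t\ge1-(1-t)_+$, we obtain for every $\mathbf w$
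$$M-n^2\mathcal E_{\mathbf z}(\mathbf w)\le\langle\mathbf w,u\rangle\le\|\mathbf w\|\sqrt M\le\tfrac12\|\mathbf w\|^2+\tfrac12M. \tag{8}$$
Thus $M\le Q:=\|\mathbf w\|^2+2n^2\mathcal E_{\mathbf z}(\mathbf w)$. Each label pair is closed at most once, and $p_{ab}\le T_{ab}/T$. Hence (6) gives
$$\Omega_T\le4k+Q/T. \tag{9}$$

**Step 3.** Next we pass to classifiers. Let $a<b$. If $\{a,b\}$ was closed, let $f_{ab}$ be its stored vote. Otherwise let $f_{ab}(x)=1$ if $\langle u,\Psi_{ab}(x)\rangle>0$ at the start of at least half of the outer rounds, and $f_{ab}(x)=-1$ if not. Put $f_{ba}=-f_{ab}$ and
$$\omega(z)=\max\{p_{yb}:\ b\neq y,\ f_{yb}(x)=-1\}.$$
If $\{y,b\}$ was never closed and $f_{yb}(x)=-1$, then $\omega_j(z)\ge p_{yb}$ in at least half of the rounds. Therefore
$$\mathbb E_z\omega\le\sum_{a<b\text{ closed}}p_{ab}\,e_{ab}(f_{ab})+\frac2s\sum_{j\in S_2}\mathbb E_z\omega_j .$$

Each $x_j$ with $j\in S_2$ is independent of $S_1$. We may therefore assume that the conclusion of Lemma 8(b) holds for the inner runs at all these inputs and for all label pairs. A stored run has at most $T_{ab}-1\le Tp_{ab}$ mistakes, so $e_{ab}(f_{ab})\le4(Tp_{ab}+\Lambda)/s$.

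The function $\omega_j$ is determined by $S_1$ and the earlier examples of $S_2$. Lemma 7, applied to $\omega_j(z_j)/4$, gives $\sum_j\mathbb E_z\omega_j\le2\Omega_T+8\Lambda$. Using (6) and $k\ge2$, we conclude that
$$\mathbb E_z\omega\le\frac{64kT+4\Omega_T+24k\Lambda}{s}. \tag{10}$$

**Step 4.** We now predict pairs. Let $\hat y(x)=a$ if $f_{ab}(x)=1$ for all $b\ne a$. At most one such $a$ exists, and we set $\hat y(x)=\bot$ if there is none. A rare label that is predicted too often would create many false matches, so we remove such labels. Let $\hat n_b$ be the number of inputs in $S_3$ with $\hat y=b$. We *keep* $b$ if $\hat n_b\le5sp_b$, and *discard* it otherwise. Set $h_T(x,\tilde x)=1$ if $\hat y(x)$ and $\hat y(\tilde x)$ are the same kept label, and $h_T(x,\tilde x)=-1$ otherwise.

Write $r_b=\Pr\{\hat y(x)=b\}$ and $q_b=\Pr\{\hat y(x)=b,\ y\ne b\}\ge r_b-\pi_b$. Since $\hat y$ is independent of $S_3$, Lemma 7 lets us assume $sr_b\le2\hat n_b+2\Lambda$ and $\hat n_b\le2sr_b+\Lambda$. As $2\Lambda\le sp_b$, a kept label has $r_b\le11p_b$. A discarded label has $r_b\ge2p_b$, and hence $q_b\ge p_b$.

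If $\hat y(x)\ne y$, then $\omega(z)\ge p_y\ge\pi_y$. If $\hat y(x)=b\ne y$, then $\omega(z)\ge p_b$, so $\sum_bp_bq_b\le\mathbb E_z\omega$. An error of $h_T$ is of one of three kinds.

- The labels agree and at least one input is misclassified. This has probability at most $2\mathbb E_z[\pi_y\mathbf 1\{\hat y(x)\ne y\}]\le2\mathbb E_z\omega$.
- Both labels equal a discarded label. This has probability at most $\sum_{b\text{ discarded}}\pi_b^2\le\sum_{b\text{ discarded}}p_bq_b$.
- The labels differ and both inputs receive the same kept label. This has probability at most $\sum_{b\text{ kept}}2q_br_b\le22\sum_{b\text{ kept}}p_bq_b$.

Thus $\operatorname{err}(h_T)\le24\,\mathbb E_z\omega$. The certificate of $h_T$ is $24$ times the right-hand side of (10).

**Step 5.** Finally, we select a predictor. We have used at most $1+k+sk^2+n+2kn$ probabilistic inequalities, each failing with probability at most $e^{-\Lambda}$. Since $k\le s\le n/3$, their number is at most $n^3$. So all certificates are valid with probability at least $1-\delta$.

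Fix $\mathbf w$. If $\sqrt{Q/k}>n$, then (3) is trivial. Otherwise take $T=\max\{1,\lceil\sqrt{Q/k}\rceil\}$. By (9), the certificate of $h_T$ is at most $C(\sqrt{kQ}+k\Lambda)/n$. This proves (3). Taking $\delta=1/n$ and applying Jensen's inequality gives the second bound in (4).

For the first bound, the argument of (8) shows that $M_0$ is at most $\|\mathbf w\|^2$ plus twice the total hinge loss of $\mathbf w$ on the disjoint pairs. The certificate of $h_0$ therefore has mean at most $C(R+(B^2+\log n)/n)$.

Every vector above is a signed sum of at most $n^2$ values of $\phi$, and only polynomially many runs are needed for training or for a prediction. This gives the running time. □

## 6 Proofs of the Remaining Theorems

### 6.1 Lower Bounds

We use the classical argument based on unseen points, stated for any arity $m$.

**Lemma 9.** *Let $0\le p\le\min\{1/2,N/(2n)\}$. For $\sigma\in\{0,1\}^N$, let*
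$$\rho_\sigma=(1-p)\nu+\frac pN\sum_{i=1}^N\delta_{\zeta_i(\sigma_i)},$$
*where $\nu$ is a fixed distribution and $\zeta_i(0),\zeta_i(1)$ are examples. Fill $m-1$ slots of a tuple with fixed atoms of $\nu$, each of mass at least $\gamma$, and put $\zeta_i(\sigma_i)$ in the remaining slot. Suppose that for each $i$, changing $\sigma_i$ changes $\tau$ on this tuple, but does not change the value there of any function the estimator can output. Then $\mathbb E\operatorname{err}(h_{\mathbf z})\ge\frac p4(\gamma/2)^{m-1}$ for some $\sigma$.*

*Proof.* Draw $\sigma$ uniformly. With probability $(1-p/N)^n\ge1/2$, no training example comes from the $i$-th component of the sum. On this event $h_{\mathbf z}$ is independent of $\sigma_i$, so it errs on the $i$-th tuple with probability at least $1/2$. The test tuple is generated from the $i$-th component and the fixed atoms with probability at least $\frac pN(\gamma/2)^{m-1}$. These events are disjoint, and summing over $i$ gives the claim. □

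*Proof of Theorem 2.* (a) Let $D=\lfloor B^2/100\rfloor\ge B^2/200$ and $\kappa=\min\{k-1,D\}$. Any $\mathbf M$ with $\|\mathbf M\|_F^2\le4D$ gives $\|\mathbf w\|^2\le17(1+4D)\le B^2$.

Take $N=\kappa t\le D$ basis vectors $e_1,\dots,e_N$, and give them colours $c(i)\in\mathbb N_\kappa$ with $t$ vectors of each colour. Let $\nu$ be the point mass at input $0$ with label $k$. Set $\zeta_i(0)=(e_i,k)$ and $\zeta_i(1)=(e_i,c(i))$. Lemma 9 gives the lower bound $p/8$. We choose $t$, $p$ and $\mathbf M$ in two ways, with all unspecified matrix entries equal to zero.

First take $t=\lfloor\sqrt{D/\kappa}\rfloor$ and $\mathbf M_{ij}=2\sigma_i\sigma_j\mathbf 1\{c(i)=c(j)\}$. This is twice the Gram matrix of the vectors $\sigma_ie_{c(i)}$, so it is positive semi-definite, and $\|\mathbf M\|_F^2\le4\kappa t^2\le4D$. The quantity $(x-\tilde x)^\top\mathbf M(x-\tilde x)$ is zero for equal labels and at least two for different labels. Hence $\mathcal E(h_{\mathbf M})=0$. Since $N\ge\sqrt{D\kappa}/2$, the choice $p=\min\{1/2,N/(2n)\}$ gives the lower bound
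$$c\min\{1,\ B^2/n,\ B\sqrt k/n\}. \tag{11}$$

Next take $t=\lfloor D/\kappa\rfloor$, so that $N\ge D/2$, and $\mathbf M=2\operatorname{diag}(\sigma)$. The hinge loss vanishes except on pairs $e_i\ne e_j$ of equal colour with $\sigma_i=\sigma_j=1$, where it equals four. Hence $\mathcal E(h_{\mathbf M})\le4p^2/\kappa$, and we may take $p=\min\{1/2,N/(2n),\sqrt{\kappa R}/2\}$. If $\kappa=k-1$, this gives the lower bound
$$c\min\{1,\ B^2/n,\ \sqrt{kR}\}. \tag{12}$$
If $\kappa=D$, then $k\ge B^2/200$ and (12) follows from (11).

Finally, let $x=0$ almost surely, with label $1$ with probability $p=R/4$ and label $k$ otherwise. Then $\mathbf M=0$ has hinge risk $4p(1-p)\le R$, while every predictor has error at least $2p(1-p)\ge R/4$. Since $\Delta$ is at most the sum of $R$ and the minima in (11) and (12), part (a) follows.

(b) Use the labels $\pm1$. Let $N=\lfloor B^2\rfloor-1$ and $\mathcal X=\{0\}\cup(\mathbb N_N\times\{\pm1\})$. With orthonormal $e_0,\dots,e_N$, define
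$$\phi(0,0)=e_0,\qquad\phi(0,(i,t))=\phi((i,t),0)=e_i,\qquad\phi((i,t),(j,t'))=tt'e_0.$$
Let $\nu$ be the point mass at input $0$ with label $1$. With $t_i=2\sigma_i-1$, let $\zeta_i(\sigma_i)$ have input $(i,t_i)$ and label $t_i$. The vector $\mathbf w=e_0+\sum_it_ie_i$ has norm at most $B$ and zero hinge risk. Since $\phi(0,(i,t_i))$ does not depend on $\sigma_i$, Lemma 9 applies to every estimator of the stated form. Take $p=\min\{1/2,N/(2n)\}$. □

### 6.2 Noisy Labels

Here the two levels are merged into a single potential.

*Proof of Theorem 3.* We process the labels in order, using all the inputs from the start. For numbers $g_i\in\{0,\pm1\}$ chosen below, define
$$\psi_t^j=\sum_{i\le t}g_i\phi(x_i,x_j),\qquad u_t=\sum_{i<j\le t}g_ig_j\phi(x_i,x_j),\qquad V_t=\|u_t\|^2+\sum_{j>t}\|\psi_t^j\|^2.$$
Let $\eta=\sqrt B\,n^{-3/2}$. In round $t$, compute
$$F_t=\langle u_{t-1},\psi_{t-1}^t\rangle+\sum_{j>t}\langle\psi_{t-1}^j,\phi(x_t,x_j)\rangle.$$
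Let $f_t$ be $\eta F_t$ clipped to $[-1,1]$, and then set $g_t=y_t\mathbf 1\{\eta y_tF_t<1\}$.

We have $u_t=u_{t-1}+g_t\psi_{t-1}^t$, and the term $\|\psi^t_{t-1}\|^2$ leaves the sum in round $t$. Therefore
$$V_t-V_{t-1}\le2g_tF_t+(g_t^2-1)\|\psi_{t-1}^t\|^2+(n-t)\le2g_tF_t+(n-t).$$
Summing gives $\|u_n\|^2\le2\sum_tg_tF_t+n^2/2$.

For both possible values of $g_t$ we have $y_t(f(x_t)-f_t)\le g_t(f(x_t)-\eta F_t)$. Put $\Xi=\sum_{i<j}|f(x_i)f(x_j)-h_{\mathbf w}(x_i,x_j)|$. Expanding the square gives
$$\Big(\sum_tg_tf(x_t)\Big)^2\le n+2\langle\mathbf w,u_n\rangle+2\Xi.$$
Write $\|u_n\|=nv$. Combining these inequalities, and using $\sqrt{2v}\le v+\frac12\le1+\frac{v^2}2$, we get
$$\sum_ty_t(f(x_t)-f_t)\le\sqrt{Bn}\Big(\sqrt{2v}-\frac{v^2}2+\frac14\Big)+\sqrt n+\sqrt{2\Xi}\le\frac94\sqrt{Bn}+\sqrt{2\Xi}. \tag{13}$$

Let $f_t^x$ be the value of $f_t$ when the whole procedure is rerun with $x_t$ replaced by $x$. Define $f_{\mathbf z}(x)=\frac1n\sum_tf_t^x$ and $h_{\mathbf z}=f_{\mathbf z}\otimes f_{\mathbf z}$. The value $f_t$ does not use $y_t$, and replacing $z_t$ by a fresh example $(x,y)$ preserves the law of the sample. Hence $\mathbb E[yf_t^x]=\mathbb E[y_tf_t]$.

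Let $\mu=\mathbb E[yf(x)]$ and $\hat\mu=\mathbb E_z[yf_{\mathbf z}(x)]$. Replacing $f$ by $-f$ if necessary, assume $\mu\in[0,1]$. By (13) and Jensen's inequality,
$$\mathbb E\hat\mu\ge\mu-\epsilon,\qquad\epsilon=\tfrac94\sqrt{B/n}+\sqrt{\mathbb E|h_{\mathbf w}-f\otimes f|}.$$
Since $|f|,|f_{\mathbf z}|\le1$, we have $\mathcal E(f\otimes f)=1-\mu^2$ and $\mathcal E(h_{\mathbf z})=1-\hat\mu^2$. Now $\mathbb E\hat\mu^2\ge2\mu\,\mathbb E\hat\mu-\mu^2\ge\mu^2-2\epsilon$, which proves (5).

For the lower bound we use Assouad's method. Let $N=\lfloor B\rfloor-1\ge B/3$ and $\mathcal X=\{0,\dots,N\}$, and let the vectors $\phi(i,j)$ be orthonormal. Give $0$ mass $1/2$ and label $1$. Give each $i\ge1$ mass $1/(2N)$ and $\mathbb E[y|i]=\beta t_i$, where $t\in\{\pm1\}^N$ and $\beta=\frac12\min\{1,\sqrt{N/n}\}$. Then $h_\rho=h_{\mathbf w}$ with $\|\mathbf w\|=N+1\le B$.

Two sample laws that differ in one $t_i$ have Kullback–Leibler divergence
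$$\frac{n}{2N}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4n\beta^2}{3N}\le\frac13 .$$
By Pinsker's inequality their total variation distance is at most $1/2$. For uniform $t$, every estimator therefore has $t_ih_{\mathbf z}(0,i)\le0$ with probability at least $1/4$. On this event the conditional excess hinge risk at $(0,i)$ is at least $\beta$. Each such pair has mass $1/(4N)$, so the expected excess risk is at least $\beta/16$. □

### 6.3 General Relations

We nest one perceptron for each free slot of a box. Each level shrinks the dependence on its label by a factor of order $T^{-1/2}$. If all runs were long, the relation would be the sign of a polynomial whose high-degree terms are negligible.

*Proof of Theorem 4.* Part (a) takes three steps, and part (b) a fourth. Take disjoint blocks $S_1,\dots,S_m$ of size $s=\lfloor n/m\rfloor$, one for each slot. Let $T\in\{8,\dots,n+8\}$ and $\theta=2/\sqrt T<1$.

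**Step 1.** We first define the nested runs. Fix $a\ne b$ and a $(\mathcal Y,a,b)$-box $P$. For notation, assume that its free slots are $1,\dots,r$. In each fixed slot $j$, average $\phi$ over the inputs of $S_j$ that have the prescribed label, an empty average being zero. This gives a map $G_0:\mathcal X^r\to\mathcal W$ with $\|G_0\|\le1$.

We define $G_l:\mathcal X^{r-l}\to\mathcal W^{2^l}$ with $\|G_l\|\le1$ by induction on $l\le r$. For $\xi\in\mathcal X^{r-l}$, perform the $(a,b)$-run on $S_l$ with features $x\mapsto(G_{l-1}(x,\xi),1)$. If it is $T$-short, set $G_l(\xi)=0$. Otherwise split its first $T$ mistakes into $I^+$ and $I^-$ according to the labels $a$ and $b$. With $e=|I^+|-|I^-|$ and $v=\sum_{i\in I^+\cup I^-}\chi(y_i)G_{l-1}(x_i,\xi)$, Lemma 8(a) gives $\|v\|^2+e^2\le2T$. In particular, $|I^\pm|\ge(T-\sqrt{2T})/2\ge T/4$.

Let $\mu^\pm$ be the average of $G_{l-1}(x_i,\xi)$ over $I^\pm$. Since $v=\frac T2(\mu^+-\mu^-)+\frac e2(\mu^++\mu^-)$, we have
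$$\tfrac T2\|\mu^+-\mu^-\|\le\|v\|+|e|\le2\sqrt T.$$
Thus $\|\mu^+-\mu^-\|\le2\theta$, and
$$G_l(\xi)=\frac1{\sqrt2}\Big(\frac{\mu^++\mu^-}2,\ \frac{\mu^+-\mu^-}{2\theta}\Big)$$
has norm at most one.

Index the components of $G\in\mathcal W^{2^l}$ by the subsets $J\subseteq\mathbb N_l$, so that the second half corresponds to the subsets containing $l$. For $t\in\{\pm1\}^l$, define the linear map
$$L_tG=2^{l/2}\sum_{J\subseteq\mathbb N_l}\theta^{|J|}\Big(\prod_{j\in J}t_j\Big)G^J.$$
Whenever the run at $\xi$ is long, the definition of $G_l$ gives
$$L_{(t_1,\dots,t_{l-1},\pm1)}G_l(\xi)=L_{(t_1,\dots,t_{l-1})}\mu^{\pm}. \tag{14}$$
The *sample runs* of $P$ are the runs, at all levels $l$, for which $\xi$ consists of one input from each of $S_{l+1},\dots,S_r$.

**Step 2.** We show that some sample run is short when $T$ is large enough. Let $A$ be the set of labels that occur at least $T$ times in every block. Call $a\ne b\in A$ *distinguishable* if $d_A(a,b)\ge1$. For each such pair, choose an $(A,a,b)$-box $P$ for which $\tau_P$ has threshold degree at least $d$. It exists by Definition 1. We *accept* $T$ if each chosen box has a $T$-short sample run. The value $n+8$ is always accepted, because then $A$ is empty.

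Fix $\mathbf w$ with $\|\mathbf w\|\le B$ and $\mathcal E(\mathbf w)\le R$, and let $\Xi$ be its total hinge loss on $S_1\times\dots\times S_m$. We claim that $T$ is accepted whenever
$$2^mB\theta^d\le1/3\qquad\text{and}\qquad(4/T)^m\,\Xi\le1/3. \tag{15}$$
Suppose instead that all sample runs of a chosen box $P$ are long. Let $t\in\{\pm1\}^r$, and apply (14) for $l=r,\dots,1$. This expresses $L_tG_r$ as a convex combination of vectors $\phi(x_{i_1},\dots,x_{i_m})$ over distinct index tuples in $S_1\times\dots\times S_m$. The labels of each tuple form the corner $t$ of $P$, and each weight is at most $(4/T)^m$. Therefore
$$\tau_P(t)\,\langle\mathbf w,L_tG_r\rangle\ge1-(4/T)^m\,\Xi\ge2/3 .$$
The function $t\mapsto\langle\mathbf w,L_tG_r\rangle$ is a polynomial. By the Cauchy–Schwarz inequality, its terms of degree at least $d$ have total absolute value at most
$$2^{r/2}\theta^dB\sum_J\|G_r^J\|\le2^r\theta^dB\le1/3.$$
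Deleting them leaves a polynomial of degree less than $d$ with the sign of $\tau_P$. This contradicts the choice of $P$ and proves the claim. By (15), the smallest accepted value satisfies
$$T\le C_\tau\big(1+B^{2/d}+\Xi^{1/m}\big). \tag{16}$$

**Step 3.** The estimator uses the smallest accepted $T$. For each distinguishable pair, let $f_{ab}=-f_{ba}$ be the vote of a short sample $(a,b)$-run. Let $\hat y(x)$ be any $a\in A$ with $f_{ab}(x)=1$ for every $b$ distinguishable from $a$, or an arbitrary label if none exists. The prediction on $(x_1,\dots,x_m)$ is $\tau(\hat y(x_1),\dots,\hat y(x_m))$. Training and evaluation take time $C_\tau n^{O(m)}$.

Fix $T$, the labels $a,b$, a $(\mathcal Y,a,b)$-box, a level and the sample indices of $\xi$. The features of the corresponding run depend only on blocks other than the one on which it runs. There are at most $C_\tau n^m$ such choices. By Lemma 8(b) and a union bound, with probability at least $1-1/(2n)$ every selected vote has error at most $C_\tau(T+\log n)/n$. By Lemma 7, applied to the count of each label in each block, the same bound holds for $\Pr\{y\notin A\}$ with the same probability.

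Call $(x,y)$ *good* if $y\in A$ and $f_{yb}(x)=1$ for all $b$ distinguishable from $y$. For a good example, $\hat y(x)$ lies in $A$. It cannot be distinguishable from $y$, since both labels would then win their mutual comparison. Thus replacing $y$ by $\hat y(x)$ in one slot of a tuple in $A^m$ does not change $\tau$. Replacing the labels one slot at a time shows that the prediction is correct when all $m$ test examples are good.

Hence $\operatorname{err}(h_{\mathbf z})\le C_\tau(T+\log n)/n$ with probability at least $1-1/n$. Part (a) follows from (16) and $\mathbb E\,\Xi^{1/m}\le nR^{1/m}$.

**Step 4.** For part (b), choose $A,a,b$ with $d_A(a,b)=d$. Let $\mathcal X$ be the disjoint union of $A$ and $\mathbb N_N$, and let $\nu$ be uniform on the examples $(y,y)$, $y\in A$. The example $\zeta_i(\sigma_i)$ has input $i$, and its label is $a$ or $b$ according as $t_i=2\sigma_i-1$ is $1$ or $-1$.

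A tuple $\mathbf x\in\mathcal X^m$ determines an $(A,a,b)$-box $P(\mathbf x)$, in which slot $j$ is free if $x_j\in\mathbb N_N$ and is fixed to $x_j$ otherwise. For each box $P$, fix a multilinear polynomial $q_P$ of degree at most $d$ with $\tau_Pq_P\ge1$, and denote its coefficients by $q_{P,J}$. Here $J$ ranges over the sets of at most $d$ free slots. Using orthonormal vectors indexed by triples $(P,J,\mathbf i)$ with $\mathbf i\in\mathbb N_N^J$, set
$$\phi(\mathbf x)=2^{-m/2}\sum_Je_{(P(\mathbf x),J,\mathbf x_J)},\qquad\mathbf w=2^{m/2}\sum_{P,J,\mathbf i}q_{P,J}\Big(\prod_{j\in J}t_{i_j}\Big)e_{(P,J,\mathbf i)}.$$
Then $\|\phi\|\le1$, and $h_{\mathbf w}(\mathbf x)$ is the value of $q_{P(\mathbf x)}$ at the labels in the free slots. So $\mathcal E(\mathbf w)=0$. Also $\|\mathbf w\|^2\le C_\tau N^d$, and we may take $N=\lfloor(B^2/C_\tau)^{1/d}\rfloor$, which is at least one for large $B$.

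Since $d\ge1$, some $\tau_P$ is non-constant. There are therefore a slot, and labels from $A$ in the other slots, for which exchanging $a$ and $b$ changes $\tau$. Lemma 9 with $\gamma=1/|A|$ and $p=\min\{1/2,N/(2n)\}$ completes the proof. □

## 7 Conclusions

We have shown that the sample complexity of margin-based pairwise learning depends on the relation being learned. For the same-class relation with few classes, the dependent pairs reduce it from quadratic to linear in the inverse margin, and no linear estimator can guarantee this gain. For a fixed non-constant relation on a finite label set, the separable exponent is $2/d(\tau)$. It would be interesting to remove the logarithmic terms, to find the optimal dependence on $R$ for higher arity, and to extend the excess risk bound of Theorem 3 to many classes.
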